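\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Near-optimal same-step forecast in structural SUTSE models\\ and the number of univariate filters it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fast way to forecast a Seemingly Unrelated Time Series Equations (SUTSE) model is to filter every series on its own and then combine the outputs by regression. We determine how many linear filters per series are needed to bring the mean squared error of every same-step forecast within a factor $1+\eps$ of the steady-state optimum. Our models are Gaussian and time-invariant. They are sums of independent trend and seasonal components, with a known differencing polynomial of degree $\nu\ge1$, and a short-memory part that obeys a fixed regularity bound. The dimension $d$ and the covariance matrices across series are unrestricted, and seasonal components may be phase-shifted between series. The worst-case answer is
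\[
(1+o(1))\,\frac{\nu}{2\pi^2}\log^2\frac1\eps\qquad(\eps\to0).
\]
One explicit bank of filters, independent of $d$ and of the covariances, attains this number. Filters chosen for each series with knowledge of the true model cannot reduce it in the worst case. We also show that least squares on a truncated version of the bank attains the same accuracy on new data, with high probability, from $O(d\,\eps^{-1}\log^2(1/\eps))$ observations.
\end{abstract}

\section{Introduction}

Structural time series models describe each series as a sum of trend, seasonal and short-memory components \cite{Ha89}. In the SUTSE model, $d$ such series are linked through the correlations of their disturbances \cite{FH90}. These correlations matter most for the \emph{same-step forecast}, in which some coordinates of $y_t$ have already been observed and another is to be predicted. The Kalman filter gives the optimal forecast. For large $d$, however, fitting it is expensive, because a matrix Riccati recursion is run at every step of a likelihood maximization.

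Yoshida and Hirose \cite{YH22} proposed a two-stage alternative. They run one univariate Kalman filter on each series and then regress the forecast errors on one another. On their bus congestion data this cut the computing time from hours to seconds. They proved that the mean and covariance of the errors converge and that the sample covariance is consistent. The accuracy relative to the full Kalman filter was examined only numerically. Separate filtering is known to lose nothing when all covariance matrices are proportional \cite{Ha86,FH90}. A model with two components can also be decoupled by simultaneous diagonalization \cite{PS17}, but the transformation depends on the unknown covariances and in general does not exist for three components. This leaves open whether separate filtering can match the full Kalman filter, and at what cost.

We answer this question for the time-invariant Gaussian models of Assumption \ref{as}. They have independent components, a known differencing polynomial of degree $\nu\ge1$, and a uniformly regular short-memory part. We allow the first stage to apply $m$ linear filters to each series, and we ask that all same-step forecasts be within a factor $1+\eps$ of the steady-state optimum.
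\begin{itemize}
\item A single bank of $m=(1+o(1))\nu\log^2(1/\eps)/(2\pi^2)$ filters suffices for all dimensions, signal-to-noise ratios and correlations across series.
\item This number is necessary in the worst case, including the constant, even if the filters may depend on the series and on the true model. For non-real seasonal roots, the worst case that we construct has phase shifts between series.
\item One least-squares fit on $O(d\,\eps^{-1}\log^2(1/\eps))$ observations gives this accuracy on an independent copy of the process, with high probability. No likelihood maximization or Riccati recursion is used.
\end{itemize}

Regression on fixed filters has a long history in system identification \cite{HVW05}, and it underlies spectral filtering \cite{HSZ17}. The closest result is that of Rashidinejad, Jiao and Russell \cite{RJR20}. They compete with the Kalman predictor using polylogarithmically many fixed filters, provided that the closed-loop matrix is diagonalizable with real eigenvalues. Their bound involves the condition numbers of the noise covariances and a polynomial in $d$. They also show that no small bank works for general closed-loop matrices. Ran-Milo, Assos and Hazan \cite{RAH26} allow complex and non-semisimple modes, at a cost proportional to the number of such modes that decay slowly. A local linear trend model can already have order $d$ slowly decaying complex closed-loop modes. Song \cite{So26} shows that $\Theta(\log^2(1/\eps))$ states are necessary and sufficient for a specified scalar long-memory predictor, with unmatched constants. None of these results gives a bank that is uniform over the dimension and the covariances, or identifies its optimal size.

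Our construction uses classical ideas from rational approximation: the Hermite--Walsh formula \cite{Wa69}, and exponentially clustered poles \cite{Ne64} with a tapered density \cite{TNW21}. Root-exponential asymptotics of a related kind hold for Hankel matrices \cite{Wi66}. The main new step is Lemma \ref{lem:cont}. It continues the optimal multivariate filter analytically to a fixed region, with bounds that involve neither the dimension nor any condition number.

Section 2 describes the models and the optimal forecasts. Section 3 presents the method and states the theorems. Sections 4 and 5 prove the upper and lower bounds on the number of filters, and Section 6 treats estimation. Section 7 contains concluding remarks. The lemmas are proved in the Appendix.

\section{Forecasts using the SUTSE model}

\subsection{SUTSE model}

Let $L$ be the lag operator and $\T$ the unit circle. Integrals over $\T$ use normalized arc length. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

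Fix points $\xi_1,\dots,\xi_\nu\in\T$ with $\nu\ge1$, repetitions allowed, such that
\[
\delta(z):=\prod_{i=1}^\nu(1-\bar\xi_iz)
\]
has real coefficients. We write $\xi$ for a distinct root and $r_\xi$ for its multiplicity. Let $y_t\in\mathbb R^d$, and suppose that $w_t:=\delta(L)y_t$ is a centered stationary Gaussian process with spectral density $f=|\delta|^2G$. Our convention is that a filter $W(L)$ applied to standard white noise has spectral density $WW^*$ on $\T$. Thus $G$ is the pseudo-spectrum of $y_t$. Fix also $R>1$ and $K\ge1$.

\begin{assumption}\label{as}
$G(z)=G_0(z)+\sum_{k\ge1}g_k(z)\Sigma_k$, where the sum is finite and the following hold.
\begin{enumerate}
\item[(1)] Each $\Sigma_k$ is Hermitian and positive semidefinite, and
\[
g_k(z)=\prod_{i=1}^\nu|1-\varphi_{ki}\bar\xi_iz|^{-2\mu_{ki}},\qquad \varphi_{ki},\mu_{ki}\in[0,1].
\]
\item[(2)] $G_0$ extends analytically to the annulus $1/R<|z|<R$. For some $\Sigma_0\succ0$, we have $G_0\succeq\Sigma_0$ on $\T$ and $\|\Sigma_0^{-1/2}G_0\Sigma_0^{-1/2}\|\le K$ on the annulus.
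\end{enumerate}
\end{assumption}

Let $\cM=\cM(\delta,R,K)$ be the class of all such models, of all dimensions and with any number of components.

Condition (1) covers levels, slopes, higher-order and damped trends, dummy and trigonometric seasonals, and fractionally integrated components. The damping and memory parameters may differ between series whose shocks are independent, since $\Sigma_k$ may have rank one. At a non-real root, a non-real $\Sigma_k$ describes phase shifts between the series, as in \cite{Ru04}.

Condition (2) holds with $K=1$ for white noise with any nonsingular covariance. It holds for independent autoregressions of order at most $p$ whose polynomials have no zeros in $|z|<R^2$, with $K=\{2/(1-1/R)\}^{2p}$. By the Cauchy--Schwarz inequality it is preserved, with the same $K$, when independent processes are added. Hence the ``local level plus autoregression plus correlated noise'' models of \cite{YH22} belong to $\cM$ with $\nu=1$, provided that their autoregressions have a fixed stability margin.

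\subsection{One-step-ahead forecast}

The difference $w_t-y_t$ is known from the last $\nu$ observations, so forecasting $y_t$ and forecasting $w_t$ are the same problem. The density $f$ is bounded and satisfies $f\succeq|\delta|^2\Sigma_0$, so $\log\det f$ is integrable. The Wiener--Masani theorem \cite{WM57} then gives a factorization
\[
f=WW^*,
\]
where $W$ is bounded and analytic in the unit disc, has real coefficients, and has an outer determinant. The optimal one-step-ahead forecast error $v_t:=w_t-E(w_t\mid w_s,\ s<t)$ has covariance $F=W(0)W(0)^T\succ0$. For state-space models under the usual observability and controllability conditions, $F$ is the steady-state error covariance of the Kalman filter \cite{Ha89}. We write $A:=W^{-1}$.

\subsection{Same-step forecast}

For $\cA\subset\{1,\dots,d\}$, $k\notin\cA$ and $V\succ0$, let
\begin{align}
\cR_{k|\cA}(V)&:=V(k,k)-V(k,\cA)V(\cA,\cA)^{-1}V(\cA,k)\nonumber\\
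&\phantom{:}=\min\{u^TVu:\ u_k=1,\ u_j=0\text{ for }j\notin\cA\cup\{k\}\}.\label{eq:risk}
\end{align}
The optimal forecast of $w_{k,t}$ from the past and $w_{\cA,t}$ has mean squared error $\cR_{k|\cA}(F)$. The case $\cA=\emptyset$ is the one-step-ahead forecast.

\section{Filter bank method}

\subsection{Univariate filters and their loss}

A \emph{bank of size $m$} assigns to each series $j$ a list of $m$ linear functionals of its own past $\{w_{j,s}:s<t\}$. Mean-square limits are allowed. Let $x_t\in\mathbb R^{dm}$ collect the outputs, and put $V:=\Var(w_t\mid x_t)\succeq F$. The best forecast of $w_{k,t}$ from $x_t$ and $w_{\cA,t}$ has mean squared error $\cR_{k|\cA}(V)$. We define the \emph{loss} of the bank as
\[
\max_{k,\cA}\ \frac{\cR_{k|\cA}(V)}{\cR_{k|\cA}(F)}-1 .
\]
By \eqref{eq:risk}, the loss is at most $\eps$ whenever $V\preceq(1+\eps)F$. In steady state, the method of \cite{YH22} uses a bank of size one. The optimal forecast, written out entry by entry, applies $d$ filters to each series.

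A bank is \emph{common} if it applies the same $m$ filters to every series. Let $m_{\rm com}(\eps)$ be the smallest size of a single common bank whose loss is at most $\eps$ for all models in $\cM$. Let $m_{\rm any}(\eps)$ be the smallest $m$ such that every model in $\cM$ has some bank of size $m$ with loss at most $\eps$. Clearly $m_{\rm any}\le m_{\rm com}$.

Below, $\eta>0$ is a fixed tolerance. The positive constants $c,C,C_0,\dots$, and those implicit in $\asymp$, depend only on $\delta,R,K$ and $\eta$. The number $\eps$ is small in terms of the same quantities, and $\ell:=\log(1/\eps)$.

\begin{theorem}\label{th:main}
Both $m_{\rm com}(\eps)$ and $m_{\rm any}(\eps)$ equal $(1+o(1))\,\nu\ell^2/(2\pi^2)$ as $\eps\to0$. More precisely:
\begin{enumerate}
\item[(a)] The common bank of Section \ref{sec:bank} has size $m\le(1+\eta)\nu\ell^2/(2\pi^2)+C\ell$, and it satisfies $V\preceq(1+C\eps)F$ for every model in $\cM$.
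\item[(b)] For every large $m$ there is a model in $\cM$, with $d=2m+5$ and
\[
G(z)=I+\sum_\xi|1-\bar\xi z|^{-2r_\xi}\Sigma_\xi,
\]
for which every bank of size $m$ has loss at least $\exp\{-(1+o(1))\pi\sqrt{2m/\nu}\}$. The matrices $\Sigma_\xi$ are real for $\xi=\pm1$.
\end{enumerate}
\end{theorem}

The first assertion follows from (a), applied with $\eps/C$ and arbitrarily small $\eta$, and from (b). The two parts are proved in Sections 4 and 5. For comparison, the bank of the last $m$ lags has loss $1/(m+1)$ already when $y_t$ is scalar white noise and $\delta(z)=1-z$.

\subsection{A common bank}\label{sec:bank}

Choose $\beta\in(1/2,1)$, angles $\alpha_\xi\in(0,\pi/(2r_\xi))$ and numbers $\kappa_\xi>\beta/(4\pi\alpha_\xi)$, with equal values at conjugate roots, such that
\[
2\sum_\xi\kappa_\xi\le(1+\eta)\frac{\nu}{2\pi^2}.
\]
This is possible with $\beta$ close to $1/2$ and $\alpha_\xi$ close to $\pi/(2r_\xi)$. Let $\lambda_1,\dots,\lambda_m$ be the following points of the unit disc, listed with repetitions:
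\begin{enumerate}
\item[(i)] $\xi\exp\{-\eps\,e^{\sqrt{l/\kappa_\xi}}\,e^{\pm\I(\pi/2-\alpha_\xi)}\}$, for each $\xi$, both signs, and integers $1\le l\le\kappa_\xi\ell^2$;
\item[(ii)] the point $0$, repeated $\lceil C_0\ell\rceil$ times, with $C_0$ from Lemma \ref{lem:bl};
\item[(iii)] $\xi_i/(1+2\tau)$, for $1\le i\le\nu$ and $\tau\in\{\eps,2\eps,4\eps,\dots\}$ with $\tau\le6$.
\end{enumerate}
The number $m$ obeys the bound in Theorem \ref{th:main}(a). Since $\sum_le^{-\sqrt{l/\kappa_\xi}}$ converges,
\begin{equation}\label{eq:sum}
\sum_{l=1}^m\frac1{1-|\lambda_l|}\le\frac C\eps .
\end{equation}
The polynomial $\Theta(z):=\prod_l(1-\bar\lambda_lz)$ is real. Define
\[
\mathcal S:=\{P/\Theta:\ P\text{ is a polynomial of degree less than }m\},
\]
and let $b_1,\dots,b_m$ be a basis of $\mathcal S$ with real coefficients. The outputs of the bank are $b_l(L)w_{j,t-1}$. Equivalently, we pass every series through the same scalar filter $1/\Theta(L)$ and keep its last $m$ values. This takes $O(dm)$ operations per time step and can be done in parallel.

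\subsection{Estimation by least squares}

Suppose that $w_1,\dots,w_n$ are observed. Let $n_0:=\lceil C_1\ell/\eps\rceil$, with $C_1$ from Lemma \ref{lem:trunc}. For a filter $b$, let $b^\circ$ be its Taylor polynomial of degree less than $n_0$. We use the regressors $x_t:=(b_l^\circ(L)w_{j,t-1})_{l,j}$, which are available for $t>n_0$.

Regress $w_t$ on $x_t$ over $n_0<t\le n$, and call the coefficient matrix $\hat\Pi$. Put
\[
\hat v_t:=w_t-\hat\Pi x_t,\qquad \hat V:=\frac1{n-n_0}\sum_{t=n_0+1}^n\hat v_t\hat v_t^T .
\]
Following the second stage of \cite{YH22}, we use the same-step forecast
\begin{equation}\label{eq:fc}
\hat w_{k,t}:=[\hat\Pi x_t](k)+\hat V(k,\cA)\hat V(\cA,\cA)^{-1}\hat v_t(\cA).
\end{equation}

\begin{theorem}\label{th:est}
Let $s\ge1$ and $n\ge C_2\,\eps^{-1}(d\ell^2+s)$, with $C_2$ large enough. For every model in $\cM$, the following holds with probability at least $1-e^{-s}$ over $w_1,\dots,w_n$. When \eqref{eq:fc} is applied to an independent copy of the process, its mean squared error is at most $(1+C\eps)\cR_{k|\cA}(F)$, simultaneously for all $\cA$ and $k\notin\cA$.
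\end{theorem}

The proof is in Section 6. To judge the sample size, consider independent Gaussian vectors $y_t$. The same-step forecast from $d-1$ coordinates is then a linear regression, whose minimax expected relative excess risk is $(d-1)/(n-d)$ \cite{Mo22}. That special case already requires order $d/\eps$ observations. Theorem \ref{th:est} covers all of $\cM$ with an extra factor $\ell^2$.

\section{Accuracy of the common bank}

For $\zeta\in\mathbb C$, let $\rho_i(\zeta):=|\zeta-\xi_i|$ and $\rho(\zeta):=\min_i\rho_i(\zeta)$. Given $h_0\in(0,\log2)$, define
\[
h(\omega):=\min\Bigl\{h_0,\ \min_\xi\,|\omega-\arg\xi|\tan\alpha_\xi\Bigr\},
\]
where angular distances are taken modulo $2\pi$. Define also
\[
\Omega:=\{0\}\cup\{e^{\sigma+\I\omega}:\sigma<h(\omega)\},\qquad
\Gamma:=\{e^{\sigma+\I\omega}:\sigma=\max(h(\omega),\eps/2)\}.
\]
The open set $\Omega$ contains the closed unit disc except for the roots. At a root $\xi$, its boundary leaves $\T$ at the angle $\alpha_\xi$. Points $z\in\T$ are always understood to be different from the roots. We need two lemmas.

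\begin{lemma}\label{lem:cont}
There is a constant $h_0$ such that, for every model in $\cM$, the function $A=W^{-1}$ extends analytically to $\Omega$ and
\[
\|A(\zeta)W(z)\|\le C\prod_{i=1}^\nu\Bigl(1+\frac{\rho_i(z)}{\rho_i(\zeta)}\Bigr)\qquad(\zeta\in\Omega,\ z\in\T).
\]
\end{lemma}

\begin{lemma}\label{lem:bl}
Let $B(z):=\prod(z-\lambda)/(1-\bar\lambda z)$, where the product runs over the points (i) and (ii). If $C_0$ is large enough, then $1/|B(\zeta)|\le C\{\eps/\rho(\zeta)\}^\beta$ on $\Gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
An invertible real linear transformation of $y_t$ preserves $\cM$, the linear span of the outputs of a common bank, and the desired inequality. We may therefore assume that $W(0)=F=I$.

First, we dilate the optimal filter. Let $A_\eps(\zeta):=A(e^{-\eps}\zeta)$. We claim that
\begin{equation}\label{eq:dil}
\|A_\eps(z)W(z)-I\|\le\frac{C\eps}{\eps+\rho(z)}\qquad(z\in\T).
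\end{equation}
Since $\rho_i(e^{-\eps}z)\ge c\rho_i(z)$, Lemma \ref{lem:cont} bounds the left side by $C$. This proves the claim when $\rho(z)\le C\eps$. Otherwise, consider the disc $|\zeta-z|\le c\rho(z)$, which lies in $\Omega$. On it, the function $\zeta\mapsto A(\zeta)W(z)$ is bounded by $C$, and it equals $I$ at the center. Cauchy's estimate gives \eqref{eq:dil}.

Next, we approximate $A_\eps$, which is analytic on and inside $\Gamma$. In the coordinates $(\omega,\sigma)$, the curve $\Gamma$ is a Lipschitz graph on which $\sigma\ge c\rho(\zeta)$. The graph $e^{-\eps}\Gamma$ passes at depth $\eps/2$ below each root, so it stays at distance $c\eps$ from the roots. Hence, for $\zeta\in\Gamma$ and $z\in\T$,
\begin{equation}\label{eq:geo}
\eps/2\le\rho_i(\zeta)\le3,\qquad \rho_i(e^{-\eps}\zeta)\ge c\rho_i(\zeta),\qquad |\zeta-z|\ge c\{\rho(\zeta)+\rho(z)\}.
\end{equation}
Also, the part of $\Gamma$ on which $\rho(\zeta)\le\tau$ has length at most $C\tau$.

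For $\zeta\in\Gamma$, let $\tau_i$ be the smallest element of $\{\eps,2\eps,4\eps,\dots\}$ that is at least $\rho_i(\zeta)$. Then $\tau_i\le2\rho_i(\zeta)\le6$. Put
\[
\tilde D_\zeta(z):=\prod_{i=1}^\nu(1+2\tau_i-\bar\xi_iz),\qquad H_\zeta(z):=\frac{zB(z)}{\tilde D_\zeta(z)}.
\]
We have $|\tilde D_\zeta(\zeta)|\asymp\prod_i\rho_i(\zeta)$, and $|\tilde D_\zeta(z)|\asymp\prod_i\{\rho_i(\zeta)+\rho_i(z)\}$ for $z\in\T$. Lemma \ref{lem:cont} and \eqref{eq:geo} therefore give
\begin{equation}\label{eq:cancel}
\|A_\eps(\zeta)W(z)\|\,\Bigl|\frac{H_\zeta(z)}{H_\zeta(\zeta)}\Bigr|\le\frac C{|B(\zeta)|}\qquad(\zeta\in\Gamma,\ z\in\T).
\end{equation}
Now define
\[
A'(z):=\frac1{2\pi\I}\oint_\Gamma A_\eps(\zeta)\Bigl\{1-\frac{H_\zeta(z)}{H_\zeta(\zeta)}\Bigr\}\frac{d\zeta}{\zeta-z}.
\]
As a function of $z$, the expression in braces is a polynomial of degree at most $m$ divided by $\Theta$, and the polynomial vanishes at $z=\zeta$. Thus the entries of $A'$ belong to $\mathcal S$. Since $H_\zeta(0)=0$, we have $A'(0)=I$. It follows that $A'(z)=I-z\Phi(z)$ for a matrix $\Phi$ with entries in $\mathcal S$.

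By Cauchy's formula, $A_\eps-A'$ is the same integral with $H_\zeta(z)/H_\zeta(\zeta)$ in place of the braces. We use \eqref{eq:geo}, \eqref{eq:cancel} and Lemma \ref{lem:bl}, and split $\Gamma$ dyadically according to $\rho(\zeta)$. For $z\in\T$ this gives
\[
\|\{A_\eps(z)-A'(z)\}W(z)\|\le C\sum_{\tau=\eps,2\eps,4\eps,\dots}\Bigl(\frac\eps\tau\Bigr)^\beta\frac\tau{\tau+\rho(z)}
\le C\Bigl(\frac\eps{\eps+\rho(z)}\Bigr)^\beta,
\]
because $0<\beta<1$. By \eqref{eq:dil}, the same bound holds for $\|A'(z)W(z)-I\|$. It is preserved when the coefficients of $A'$ are replaced by their real parts, because $W$ has real coefficients and $\rho(\bar z)=\rho(z)$. Since $2\beta>1$, we obtain
\begin{equation}\label{eq:app}
\sup_\T\|A'W-I\|\le C,\qquad\int_\T\|A'W-I\|^2\le C\eps .
\end{equation}

The forecast $\Phi(L)w_{t-1}$ is a linear function of the outputs of the bank. Its error is $v_t+(A'W-I)(L)v_t$, and the second term involves only $v_{t-1},v_{t-2},\dots$. Hence $V\preceq(1+C\eps)I$.
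\end{proof}

\section{Optimality of the number of filters}

We begin with scalar models. Let $\Lambda(p):=2\operatorname{arsinh}(p/2)$. This function is odd and analytic near $0$, equals $p+O(p^3)$, and has positive real part when $\re p>0$. For a root $\xi$ of multiplicity $r$, put $\vartheta_k:=\pi(2k-r-1)/(2r)$ for $1\le k\le r$. For $0<q\le q_0$, where $q_0$ is small in terms of $\delta$, define
\begin{equation}\label{eq:but}
g_{\xi,q}(z):=1+\frac{q^{2r}}{|1-\bar\xi z|^{2r}},\qquad
a_{\xi,q}(z):=\prod_{k=1}^r\frac{1-\bar\xi z}{1-\theta_k\bar\xi z},\qquad \theta_k:=e^{-\Lambda(qe^{\I\vartheta_k})}.
\end{equation}
With $X=|1-\bar\xi z|^2$ and $z\in\T$, we have
\[
X^r+q^{2r}=\prod_k(X+q^2e^{2\I\vartheta_k})=\prod_k\theta_k^{-1}(1-\theta_k\bar\xi z)(1-\theta_k\xi/z).
\]
The $\theta_k$ lie in the open unit disc and form a set closed under conjugation. We obtain the Butterworth factorization $g_{\xi,q}=F_{\xi,q}/|a_{\xi,q}|^2$, where $F_{\xi,q}:=\prod_k\theta_k^{-1}\in[1,2]$. The next lemma says that these filters are hard to approximate in the Hardy space $H^2$.

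\begin{lemma}\label{lem:width}
For every large $N$ there are filters $a_1,\dots,a_N$ of the form \eqref{eq:but} such that every subspace $\mathcal E\subset H^2$ of dimension less than $N$ satisfies
\[
\max_k\dist(a_k-1,\mathcal E)^2\ge\Delta_N,\qquad \Delta_N=\exp\{-(1+o(1))\pi\sqrt{2N/\nu}\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
We mix the scalar models so that every series carries all of them. Take $N=m+2$ and $d=2N+1$, and index the coordinates by $-N,\dots,N$. For $1\le k\le N$, let $a_k=a_{\xi,q}$ be given by Lemma \ref{lem:width}, and let $g_k,F_k$ be the corresponding quantities. Define $a_{-k},g_{-k},F_{-k}$ by replacing $\xi$ with $\bar\xi$, and put $a_0=g_0=F_0=1$. Let $U$ be the unitary matrix with entries $U(j,k)=d^{-1/2}e^{2\pi\I jk/d}$, and set
\[
G:=U\diag(g_k)U^*,\qquad \mathbf a:=U\diag(a_k)U^*.
\]
Since $g_{-k}(z)=g_k(\bar z)$, we have $G(\bar z)=\overline{G(z)}$. Thus $G$ is the pseudo-spectrum of a real process, and it has the form stated in the theorem.

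Each $\delta/a_k$ is a polynomial without zeros in the open disc. The outer factor of $f$ is therefore $W=U\diag(F_k^{1/2}\delta/a_k)U^*$. It follows that $F\preceq2I$, and that the optimal forecast error has transfer function $\mathbf a/\delta$.

Consider any bank of size $m$. The outputs for series $j$ have transfer functions $zb_{j1},\dots,zb_{jm}$, where each $b_{jl}$ is a limit of polynomials in $L^2(f(j,j))$. Since $f(j,j)\ge|\delta|^2$, we have $\delta b_{jl}\in H^2$. Let $A'$ be the transfer function of $w_t-E(w_t\mid x_t)$. The entries in column $j$ of $\delta A'-I$ lie in
\[
\mathcal E_j:=\operatorname{span}\{\delta-1,\ z\delta b_{j1},\dots,z\delta b_{jm}\}\subset H^2,
\]
which has dimension less than $N$. The same is true of column $j$ of $U^*(\delta A'-I)$. On the other hand, column $j$ of $U^*(\mathbf a-I)$ has entries $\overline{U(j,k)}(a_k-1)$. By Lemma \ref{lem:width}, each column of $\delta A'-\mathbf a$ has squared $H^2$ norm at least $\Delta_N/d$. Since $v_t$ is orthogonal to the past and $G\succeq I$,
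\[
\tr(V-F)=\int_\T\tr\{(\delta A'-\mathbf a)G(\delta A'-\mathbf a)^*\}\ge\Delta_N .
\]

Finally, let $\cA_k:=\{j:j<k\}$. A determinant is the product of its successive Schur complements, so
\[
\prod_k\frac{\cR_{k|\cA_k}(V)}{\cR_{k|\cA_k}(F)}=\frac{\det V}{\det F}\ge1+\tr\{F^{-1}(V-F)\}\ge1+\frac{\Delta_N}2 .
\]
One of the $d$ factors is therefore at least $1+\Delta_N/(4d)$. As $d=2m+5$, the divisor $4d$ is absorbed by the $o(1)$ term.
\end{proof}

\section{Estimation error}

We first control the spectral densities of the regressors and the effect of truncation. For a row vector $b$ of filters, write $\|bW\|_2^2:=\int_\T|bW|^2$.

\begin{lemma}\label{lem:trunc}
If $C_1$ is large enough, then for every model in $\cM$ and every row vector $b$ with entries in $\mathcal S$,
\[
\sup_\T|bW|^2\le C\eps^{-1}\|bW\|_2^2,\qquad \sup_\T|(b-b^\circ)W|\le\eps\|bW\|_2 .
\]
\end{lemma}

We also use the Hanson--Wright inequality \cite{RV13}. For a standard Gaussian vector $Z$ and a real matrix $H$, it states that $|Z^THZ-\tr H|\le C(\sqrt{s'}\|H\|_F+s'\|H\|)$ with probability at least $1-2e^{-s'}$.

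We apply it to time series as in \cite{BM15}. Let $X_t,X_t'$ be centered, jointly stationary Gaussian scalar sequences with spectral densities at most $J,J'$. Write $n'$ consecutive values of them as $TZ$ and $T'Z$. Then $\|T\|^2\le J$, $\|T'\|^2\le J'$ and $\|T\|_F^2=n'\Var X_t$. Taking $H=T^TT'$, we get, with the same probability,
\begin{equation}\label{eq:hw}
\Bigl|\frac1{n'}\sum_tX_tX_t'-E(X_tX_t')\Bigr|\le C\Bigl(\sqrt{\frac{J's'\Var X_t}{n'}}+\frac{\sqrt{JJ'}\,s'}{n'}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:est}]
Let $V'$ be the covariance of $w_t-\hat\Pi x_t$ on the independent copy, given the sample. We first show that, with the stated probability,
\begin{equation}\label{eq:goal}
V'\preceq(1+C\eps)F,\qquad\|F^{-1/2}(\hat V-F)F^{-1/2}\|\le C\sqrt\eps .
\end{equation}
Both statements are invariant under invertible linear transformations of $y_t$, so we may assume $W(0)=F=I$ while proving them.

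By Lemma \ref{lem:trunc}, $\|b^\circ W\|_2\ge\|bW\|_2/2$. Hence $\Var x_t$ is nonsingular, and we may change the basis of the regressors so that $\Var x_t=I$. The same lemma shows that $u^Tx_t$ has spectral density at most $C/\eps$ for every unit vector $u$.

Take $A'=I-z\Phi$ from Section 4. Lemma \ref{lem:cont} at $\zeta=0$ gives $\|W\|\le C$ on $\T$, so $\|\Phi W\|\le C$ by \eqref{eq:app}. Lemma \ref{lem:trunc}, applied to $u^*\Phi$ for unit vectors $u$, then gives $\|(\Phi-\Phi^\circ)W\|\le C\eps$. Thus \eqref{eq:app} also holds for $I-z\Phi^\circ$. Write $\Phi^\circ(L)w_{t-1}=\Pi x_t$ and $e_t:=w_t-\Pi x_t$. The spectral density of $e_t$ is at most $CI$, and $e_t-v_t$ is a function of the past with covariance at most $C\eps I$. Consequently
\[
\|\Var e_t-I\|\le C\eps,\qquad\|E(e_tx_t^T)\|\le C\sqrt\eps .
\]

Let $n':=n-n_0$, and let $S_{xx},S_{ex},S_{ee}$ be the sample second-moment matrices. Apply \eqref{eq:hw} to all pairs of directions from $1/4$-nets of the unit spheres, which can be chosen with at most $9^{dm}$ points. For $S_{ex}$, let $X_t$ be the direction of $x_t$. The union bound requires $s'=C(dm+s)$. For large $C_2$ we have $n'\ge n/2$, and $s'/(n'\eps)$ is smaller than any given constant. Hence, with probability at least $1-e^{-s}$,
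\[
\|S_{xx}-I\|\le\tfrac12,\qquad\|S_{ex}\|\le C\sqrt\eps,\qquad\|S_{ee}-I\|\le C\sqrt\eps .
\]
On this event, $\hat\Pi-\Pi=S_{ex}S_{xx}^{-1}$ has norm at most $C\sqrt\eps$, and $\hat V=S_{ee}-S_{ex}S_{xx}^{-1}S_{ex}^T$ is within $C\sqrt\eps$ of $I$. On the independent copy,
\[
w_t-\hat\Pi x_t=v_t+\{e_t-v_t-(\hat\Pi-\Pi)x_t\}.
\]
The term in braces is orthogonal to $v_t$ and has covariance at most $C\eps I$. This proves \eqref{eq:goal}.

We now return to the original coordinates. Let $u$ and $\hat u$ be the minimizers in \eqref{eq:risk} for $F$ and $\hat V$, and put $u':=\hat u-u$. The forecast \eqref{eq:fc} has mean squared error $\hat u^TV'\hat u$. The first-order conditions give $u^TFu'=0$ and $\hat u^T\hat Vu'=0$. Hence
\[
u'^T\hat Vu'=-u^T(\hat V-F)u'\le C\sqrt\eps\,(u^TFu)^{1/2}(u'^TFu')^{1/2}.
\]
Since $\hat V\succeq F/2$, it follows that $u'^TFu'\le C\eps\,u^TFu$. Therefore $\hat u^TF\hat u\le(1+C\eps)\cR_{k|\cA}(F)$, and the first part of \eqref{eq:goal} completes the proof.
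\end{proof}

\section{Concluding remarks}

For the structural models of Assumption \ref{as}, filtering each series separately can come arbitrarily close to the steady-state optimum, with a number of filters that does not grow with the dimension. To leading order, the worst-case number depends on the model class only through the degree of differencing.

Several questions remain. Our proofs need independent components, time-invariant system matrices, known seasonal frequencies and complete data. In particular, correlation between level and slope shocks is not covered. At non-real roots the lower bound uses phase shifts, so the constant could be smaller for subclasses that exclude them. We have not shown that the factor $\ell^2$ in the sample size is necessary. Finally, we have not optimized the lower-order constants or run numerical experiments, so the best bank at moderate accuracy is still to be found.

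\appendix
\section*{Appendix}
\section{Proof of lemmas}

\subsection{Proof of Lemma \ref{lem:cont}}

\emph{A comparison matrix.} Put $\mu_{0i}=\varphi_{0i}=0$. For $\zeta$ not a root, define
\[
M(\zeta):=\sum_{k\ge0}\Sigma_k\prod_{i=1}^\nu\frac{\rho_i(\zeta)^2}{\{1-\varphi_{ki}+\rho_i(\zeta)\}^{2\mu_{ki}}}\succ0 .
\]
As a function of $\rho_i$, each factor is nondecreasing, and it becomes nonincreasing after division by $\rho_i^2$. Hence
\begin{equation}\label{eq:dbl}
M(\zeta')\preceq\prod_i\max\Bigl\{1,\frac{\rho_i(\zeta')}{\rho_i(\zeta)}\Bigr\}^2M(\zeta).
\end{equation}
On $\T$ we have $|1-\varphi\bar\xi_iz|^2=(1-\varphi)^2+\varphi\rho_i(z)^2\asymp\{1-\varphi+\rho_i(z)\}^2$, uniformly in $\varphi\in[0,1]$. Therefore $cM\preceq f\preceq CM$ on $\T$. Let
\[
D_\zeta(z):=\prod_i\{1+2\rho_i(\zeta)-\bar\xi_iz\},\qquad P_\zeta(z):=\frac{D_\zeta(\zeta)}{D_\zeta(z)},\qquad Q_\zeta(z):=\frac{\delta(z)}{D_\zeta(z)}.
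\]
The $i$th factor of $D_\zeta$ has modulus comparable to $\rho_i(\zeta)+\rho_i(z)$ for $|z|\le1$. At $z=\zeta$ its modulus lies between $\rho_i(\zeta)$ and $3\rho_i(\zeta)$. Thus $P_\zeta$ and $Q_\zeta$ are analytic on the closed disc, $P_\zeta(\zeta)=1$ and $|Q_\zeta(\zeta)|\ge3^{-\nu}$. By \eqref{eq:dbl},
\begin{equation}\label{eq:mult}
|P_\zeta(z)|^2f(z)\preceq CM(\zeta),\qquad|Q_\zeta(z)|^2M(\zeta)\preceq Cf(z)\qquad(z\in\T).
\end{equation}
The first inequality gives $\|M(\zeta)^{-1/2}W(z)\|\le C\prod_i\{1+\rho_i(z)/\rho_i(\zeta)\}$. It therefore suffices to continue $A$ to $\Omega$ with
\begin{equation}\label{eq:AM}
\|A(\zeta)M(\zeta)^{1/2}\|\le C .
\end{equation}

\emph{Inside the disc.} Fix $|\zeta|<1$. By \eqref{eq:mult}, the analytic functions
\[
z\mapsto P_\zeta(z)M(\zeta)^{-1/2}W(z),\qquad z\mapsto Q_\zeta(z)A(z)M(\zeta)^{1/2}
\]
have norm at most $C$ almost everywhere on $\T$. Their entries are quotients of bounded analytic functions by outer functions. By Smirnov's maximum principle, such a quotient is bounded in the disc by the essential supremum of its boundary values \cite[Chapter 2]{Du70}. We apply this to each bilinear form of the two matrices and evaluate at $z=\zeta$. This gives \eqref{eq:AM} in the disc, and also
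\begin{equation}\label{eq:WM}
W(\zeta)W(\zeta)^*\preceq CM(\zeta)\qquad(|\zeta|<1).
\end{equation}

\emph{Inverting $f$ off the circle.} Let $\zeta=e^{\sigma+\I\omega}$ with $|\sigma|<h(\omega)$. The analytic continuation of $\rho_i(z)^2$ from $\T$ is
\[
X_i(\zeta):=(1-\bar\xi_i\zeta)(1-\xi_i/\zeta)=4\sin^2\frac{\theta-\I\sigma}2,\qquad\theta:=\omega-\arg\xi_i\in[-\pi,\pi].
\]
Its modulus is $\rho_i(\zeta)^2/|\zeta|$, and its argument $\gamma_i$ satisfies
\[
|\gamma_i|=2\arctan\Bigl(\cot\frac{|\theta|}2\tanh\frac{|\sigma|}2\Bigr)\le2\arctan\frac{|\sigma|}{|\theta|}.
\]
Define $c_0>0$ by $4c_0=\pi-\max_\xi2r_\xi\alpha_\xi$. The root nearest to $e^{\I\omega}$ contributes at most $\pi-4c_0$ to $\sum_i|\gamma_i|$. The other roots contribute at most $Ch_0$. For small $h_0$ we therefore have $\sum_i|\gamma_i|\le\pi-2c_0$.

The number $(1-\varphi)^2+\varphi X_i(\zeta)$ has argument between $0$ and $\gamma_i$, and its modulus is comparable to $\{1-\varphi+\rho_i(\zeta)\}^2$. Using principal powers, we can thus continue each $g_k$ analytically to the set $|\sigma|<h(\omega)$. Put $\gamma:=\frac12\sum_i\gamma_i$. Since $0\le\mu_{ki}\le1$,
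\[
|\gamma+\arg g_k(\zeta)|\le\tfrac12\sum_i|\gamma_i|\le\frac\pi2-c_0\quad\text{for every }k,\qquad\text{and}\qquad|\gamma|\le\frac\pi2-c_0 .
\]
Cauchy's estimate gives $\|\Sigma_0^{-1/2}\{G_0(\zeta)-G_0(e^{\I\omega})\}\Sigma_0^{-1/2}\|\le Ch_0$. We fix $h_0$ so small that this is at most $\frac12\sin c_0$. Writing $\re$ for the Hermitian part, we obtain
\[
\re\{e^{\I\gamma}G(\zeta)\}\succeq\frac{\sin c_0}2\Bigl(\Sigma_0+\sum_{k\ge1}|g_k(\zeta)|\Sigma_k\Bigr).
\]
The continuation of $f$ is $f(\zeta)=G(\zeta)\prod_iX_i(\zeta)$. So a unimodular multiple of $M(\zeta)^{-1/2}f(\zeta)M(\zeta)^{-1/2}$ has Hermitian part at least $cI$. It follows that $f(\zeta)$ is invertible and
\begin{equation}\label{eq:finv}
\|M(\zeta)^{1/2}f(\zeta)^{-1}M(\zeta)^{1/2}\|\le C .
\end{equation}

\emph{Reflection.} For $\zeta\in\Omega$ with $|\zeta|>1$, define the analytic function
\[
A(\zeta):=W(1/\bar\zeta)^*f(\zeta)^{-1}.
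\]
Since $\rho_i(1/\bar\zeta)\le\rho_i(\zeta)$, we have $M(1/\bar\zeta)\preceq M(\zeta)$. Then \eqref{eq:WM} and \eqref{eq:finv} give \eqref{eq:AM} at these points. Near any point of $\T$ other than a root, the inner and outer definitions of $A$ are bounded. Their boundary values agree almost everywhere, because $W^*f^{-1}=W^{-1}$ on $\T$. By Morera's theorem they form one analytic function on $\Omega$, and \eqref{eq:AM} holds on $\T$ by continuity. Finally, $AfA^*=I$ on $\T$ away from the roots, so $W=A^{-1}$ is defined at every such point. \qed

\subsection{Proof of Lemma \ref{lem:bl}}

Fix a root $\xi$, and write $\alpha=\alpha_\xi$ and $\kappa=\kappa_\xi$. The map $s\mapsto\xi e^{-s}$ sends the right half-plane into the disc. By the Schwarz--Pick lemma, the Blaschke factor with zero $\xi e^{-s'}$ has modulus at most $|s-s'|/|s+\bar s'|$ at $\xi e^{-s}$.

Suppose that $|\arg s|=\pi/2-\alpha$. The two zeros with $s'=|s|e^{x\pm\I(\pi/2-\alpha)}$ then contribute to $-\log|B(\xi e^{-s})|$ at least
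\[
J(x):=\frac12\log\frac{(\cosh x-\cos2\alpha)(\cosh x+1)}{(\cosh x-1)(\cosh x+\cos2\alpha)}\ge0 .
\]
For $0<a\le\pi$, the identity $\int_{\mathbb R}\sin a/(\cosh x-\cos a)\,dx=2(\pi-a)$ integrates to
\[
\int_{\mathbb R}\log\frac{\cosh x-\cos a}{\cosh x-1}\,dx=2\pi a-a^2 .
\]
Using $a=2\alpha$, $\pi$ and $\pi-2\alpha$, we find $\int J=2\pi\alpha$. Thus $2\kappa\int J>\beta$. Choose a continuous function $0\le J_1\le J$, supported in some interval $[-T,T]$, with $2\kappa\int J_1>\beta$. As $x\to\infty$, the points $\sqrt{l/\kappa}$ in $[x-T,x+T]$ have spacing $(1+o(1))/(2\kappa x)$. Convergence of Riemann sums gives
\[
\sum_{l\ge1}J_1\bigl(\sqrt{l/\kappa}-x\bigr)\ge\beta x-C\qquad(x\in\mathbb R).
\]
Take $x=\log(|s|/\eps)$. If $|s|\le e^{-T}$, only terms with $l\le\kappa\ell^2$ contribute. Therefore
\begin{equation}\label{eq:ray}
|B(\xi e^{-s})|\le C(\eps/|s|)^\beta\qquad(|\arg s|=\pi/2-\alpha,\ |s|\le e^{-T}).
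\end{equation}

Fix $\sigma_1\in(0,h_0)$ with $\sigma_1\le e^{-T}\sin\alpha$ for every root, and let $C_0\ge1/\sigma_1$. Let $\zeta=e^{\sigma+\I\omega}\in\Gamma$. Every Blaschke factor has modulus at least one at $\zeta$. If $\sigma=\eps/2$, then $\rho(\zeta)\le C\eps$ and the claim is immediate. If $\sigma\ge\sigma_1$, the zeros (ii) give $|B(\zeta)|\ge1/\eps$, which suffices. In the remaining case, $1/\bar\zeta=\xi e^{-s}$ for some root $\xi$ and some $s$ as in \eqref{eq:ray}, and $\rho(\zeta)\le C|s|$. The claim then follows from $1/|B(\zeta)|=|B(1/\bar\zeta)|$. \qed

\subsection{Proof of Lemma \ref{lem:width}}

In this proof $\eta>0$ is small, and $\ell$ is a large integer determined by $N$. For each root $\xi$ we use the notation
\[
\alpha:=\frac\pi{2r_\xi},\qquad\alpha':=\alpha+\eta,\qquad\kappa:=\frac1{8\pi\alpha'} .
\]

\emph{Test points.} For each root, each sign, and each $x\in[\eta\ell,(1-\eta)\ell]$ for which $\kappa(\ell-x)^2$ is an integer, take the point
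\[
z=\xi e^{-\Lambda(p)},\qquad p=e^{-x\pm\I(\pi/2-\eta)}.
\]
It satisfies $1-|z|^2\asymp|p|$. The number of these points is
\[
\sum_\xi2\kappa(1-2\eta)\ell^2+O(1)=(1-O(\eta))\frac{\nu\ell^2}{2\pi^2}.
\]
Choose the smallest $\ell$ for which there are at least $N$ of them, and keep $N$ points $z_1,\dots,z_N$. For large $N$ we have $\ell\le(1+O(\eta))\pi\sqrt{2N/\nu}$ and $N\le C\ell^2$. For $\psi\in\mathbb C^N$ with $\max_l|\psi_l|=1$, define
\[
\mathcal L_\psi(g):=\sum_{l=1}^N\psi_l(1-|z_l|^2)^{1/2}g(z_l).
\]
This functional has norm at most $N$ on $H^2$. We claim that
\begin{equation}\label{eq:claim}
\max_\xi\ \max_{e^{-\ell}\le q\le q_0}|\mathcal L_\psi(a_{\xi,q}-1)|\ge e^{-\ell/2}\ell^{-C}.
\end{equation}

\emph{Continuation in $q$.} Take a test point with $|\psi_l|=1$, and let $\xi$ and $x_*$ be its root and parameter. We assume that its sign is $+$. For the other sign, reflect the rectangle and the multiplier below in the real axis. Put $q=e^{-u}$, and let $u$ range over the rectangle
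\[
\log(1/q_0)\le\re u\le\ell,\qquad0\le\im u\le\alpha+2\eta .
\]
Formula \eqref{eq:but} defines $a_{\xi,q}(z_l)$ as a meromorphic function of $u$. At test points that belong to other roots, it is analytic and equals $1+O(|q|)$, because $q_0$ is small.

At a test point $z$ that belongs to $\xi$, we have
\begin{equation}\label{eq:fac}
|1-\bar\xi z|\asymp|p|,\qquad|1-\theta_k|\le C|q|,\qquad|1-\theta_k\bar\xi z|\asymp|p+qe^{\I\vartheta_k}|.
\end{equation}
The poles in $u$ are therefore simple, and lie at $x\pm\I\{(2k-1)\alpha+\eta\}$ modulo $2\pi\I$, where $1\le k\le r_\xi$ and the sign is that of the test point. The only one in the rectangle is $x+\I\alpha'$, and it occurs for the sign $+$. The top and vertical sides are at distance at least $\eta$ from all the poles. On these sides $|p+qe^{\I\vartheta_k}|\ge c(|p|+|q|)$, and so $|a_{\xi,q}(z)-1|\le C|q|/(|p|+|q|)$. Since $\sqrt{|p||q|}\le|p|+|q|$, it follows that
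\begin{equation}\label{eq:sides}
|e^{u/2}\mathcal L_\psi(a_{\xi,q}-1)|\le CN\qquad\text{on the top and vertical sides.}
\end{equation}

\emph{Removing the poles.} Let
\[
Y(u):=\exp\{-2\pi\I\kappa(\ell-u+\I\alpha')^2\},\qquad\Psi(u):=\{Y(u)-1\}\,e^{u/2}\mathcal L_\psi(a_{\xi,q}-1).
\]
By the choice of the test points, $Y=1$ at every pole in the rectangle, so $\Psi$ is analytic there. Moreover,
\[
|Y(u)|=\exp\{4\pi\kappa(\ell-\re u)(\alpha'-\im u)\}\le e^{(\ell-\re u)/2},
\]
and $|Y|\le1$ on the top side. By \eqref{eq:sides}, $|\Psi|\le CN$ on the top side and $|\Psi|\le CNe^{\ell/2}$ on the vertical sides. On the bottom side, $q$ is real and
\begin{equation}\label{eq:bottom}
|\Psi(u)|\le2e^{\ell/2}|\mathcal L_\psi(a_{\xi,q}-1)|.
\end{equation}

At $u_*:=x_*+\I\alpha'$, only the chosen test point contributes to $\Psi$. There $|q|=|p|$. By \eqref{eq:fac}, the numerator of $a_{\xi,q}(z)$ has modulus at least $c|p|^{r_\xi}$. The nonvanishing factors of the denominator, and the $u$-derivative of the vanishing factor, are at most $C|p|$ in modulus. The residue therefore has modulus at least $c$. Also $|Y'(u_*)|=4\pi\kappa(\ell-x_*)\ge1$. Hence $|\Psi(u_*)|\ge c$.

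The rectangle has fixed height, and $u_*$ is at distance at least $\eta\ell-C$ from its vertical sides. Seen from $u_*$, those sides have harmonic measure at most $Ce^{-c\ell}$, and the bottom side has harmonic measure $\varpi=\eta/(\alpha+2\eta)+o(1)$. Since $\log|\Psi|$ is subharmonic,
\[
\log c\le\varpi\log\max_{\rm bottom}|\Psi|+\log(CN)+C\ell e^{-c\ell}.
\]
Thus $\max_{\rm bottom}|\Psi|\ge\ell^{-C}$, and \eqref{eq:bottom} gives \eqref{eq:claim}.

\emph{Selecting $N$ filters.} As $(\xi,q)$ ranges over the set in \eqref{eq:claim}, the vectors $(a_{\xi,q}(z_l)-1)_{l\le N}$ form a compact set. By \eqref{eq:claim}, this set spans $\mathbb C^N$. Choose $a_1,\dots,a_N$ whose vectors maximize the absolute determinant. By Cramer's rule, every vector in the set is a combination of these $N$ vectors with coefficients of modulus at most one. Hence $\max_k|\mathcal L_\psi(a_k-1)|\ge N^{-1}e^{-\ell/2}\ell^{-C}$ for every $\psi$.

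If $\dim\mathcal E<N$, we can choose $\psi$ so that $\mathcal L_\psi$ vanishes on $\mathcal E$. This gives
\[
\max_k\dist(a_k-1,\mathcal E)\ge N^{-2}e^{-\ell/2}\ell^{-C}.
\]
The lemma follows on letting $\eta$ tend to zero slowly with $N$. \qed

\subsection{Proof of Lemma \ref{lem:trunc}}

The space $\mathcal S$ has the Takenaka--Malmquist orthonormal basis \cite{HVW05}
\[
\phi_l(z)=\frac{(1-|\lambda_l|^2)^{1/2}}{1-\bar\lambda_lz}\prod_{j<l}\frac{z-\lambda_j}{1-\bar\lambda_jz},\qquad1\le l\le m .
\]
By \eqref{eq:sum}, we can fix $c_1>0$ with $2c_1\eps\le\min_l(1-|\lambda_l|)$. Suppose that $|\zeta|\le1+c_1\eps$ and $\rho(\zeta)\ge c_1\eps$. Append the $\nu$ points $\xi_i/\{1+2\rho_i(\zeta)\}$ to the list of the $\lambda_l$. The longer list still satisfies \eqref{eq:sum}, and each of its members satisfies $|1-\bar\lambda\zeta|\ge(1-|\lambda|)/2$. Therefore
\[
\Bigl|\frac{\zeta-\lambda}{1-\bar\lambda\zeta}\Bigr|^2=1+\frac{(|\zeta|^2-1)(1-|\lambda|^2)}{|1-\bar\lambda\zeta|^2}\le1+\frac{C\eps}{1-|\lambda|}.
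\]
It follows that all partial products are bounded by $C$, and that $\sum_l|\phi_l(\zeta)|^2\le C/\eps$ for the longer list.

The entries of $z\mapsto Q_\zeta(z)b(z)M(\zeta)^{1/2}$ lie in the span of this longer basis. The Cauchy--Schwarz inequality, the bound $|Q_\zeta(\zeta)|\ge3^{-\nu}$ and \eqref{eq:mult} give
\begin{equation}\label{eq:pt}
|b(\zeta)M(\zeta)^{1/2}|^2\le\frac C\eps\int_\T|Q_\zeta|^2\,bM(\zeta)b^*\le\frac C\eps\|bW\|_2^2 .
\end{equation}

Fix $z\in\T$. If $\rho(z)\ge c_1\eps$, the first claim is \eqref{eq:pt} with $\zeta=z$. Otherwise $z$ lies inside a circle $|\zeta-\xi|=c_1\eps$ around a root. On this circle \eqref{eq:pt} holds, and $f(z)\preceq CM(\zeta)$ by \eqref{eq:dbl}. The maximum principle for $\zeta\mapsto b(\zeta)W(z)$ then gives the first claim.

On the circle $|\zeta|=1+c_1\eps$, \eqref{eq:dbl} gives $f(z)\preceq C\eps^{-2\nu}M(\zeta)$. So $|b(\zeta)W(z)|\le C\eps^{-\nu-1/2}\|bW\|_2$ there, by \eqref{eq:pt}. Summing Cauchy's estimates for the Taylor coefficients, we obtain
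\[
|(b-b^\circ)(z)W(z)|\le C\eps^{-\nu-3/2}(1+c_1\eps)^{-n_0}\|bW\|_2 .
\]
This is at most $\eps\|bW\|_2$ when $C_1$ is large. \qed

\end{document}
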